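# A Sharp Lower Bound on the Impact of Unmeasured Risk Factors Within Proportional Odds Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropping risk factors from a properly specified scale transformation model usually leaves a misspecified model. We show that the misspecification carries information about the factors that were dropped. Suppose that a proportional odds model with unknown baseline holds given conventional factors $X$ and unobserved factors $Z$. Nothing is assumed about the dimension of $Z$, its tails, or its dependence on $X$. We prove that, among the proportional odds models that reproduce the distribution of survival time and $X$, there is a unique least informative one. Every other is obtained from it by adding a risk factor. If its concordance probability is $\kappa_0$, the concordance probabilities compatible with the data are exactly $[\kappa_0,1)$. The bound exceeds the concordance of every score based on $X$ unless the reduced model itself has proportional odds. It equals the true concordance when $Z$ is categorical and the conventional risk index is continuous, and it is consistently estimable under independent censoring. No other member of the Pareto family, including proportional hazards, always admits a least informative model. For proportional hazards and the generalized probit, we obtain one under additional conditions.

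## 1 Introduction

Evaluating a biomarker requires measuring it in a large cohort, often at considerable cost. It would be useful to learn beforehand, from the conventional risk factors and survival times already collected, how much discrimination remains to be gained.

The prostate cancer analysis of Heller and Devlin (2024) suggests where such information might be found. Among 631 men with metastatic disease, a model containing circulating tumor cells, serum testosterone and three conventional factors was compatible with proportional hazards. Without the two biomarkers, proportionality failed. Heller and Devlin explained this by the non-nesting of scale transformation models, and they measured the impact of the biomarkers with a projection that avoids the reduced model. They also proposed that an analyst with a misspecified model look for a superset of factors under which the model holds.

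That proposal raises two questions. When does a properly specified superset exist? And how much must it add to the concordance probability?

Existing theory does not answer them. Methods for added value, whether model-based or nonparametric (Wolock et al., 2025), need the new factors to be measured. Frailty theory treats unmeasured factors, but its classical identification results assume that they are independent of the measured ones and restrict their tails (Elbers and Ridder, 1982; Heckman and Singer, 1984; Ridder, 1990). Independence is implausible for biomarkers of a single disease. Even with it, heterogeneity and nonproportionality are hard to separate in practice (Balan and Putter, 2019). Liu (2026) studies identified sets for individual hazards and shows that one covariate group with a free baseline is compatible with every frailty distribution.

We leave the unmeasured factors unrestricted. Theorem 1 answers the first question for proportional hazards and proportional odds when $X$ is categorical. Theorem 2, the main result, answers the second for proportional odds and arbitrary $X$. There are infinitely many properly specified supersets, with different baselines, yet all of them refine one canonical model determined by the conventional data. Theorem 3 gives conditions under which the canonical model is the true one. Theorems 4 and 5 treat other error distributions, and Theorem 6 provides an estimate.

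The canonical model is constructed by uniformizing a Riemann surface traced by the observed survival odds. The tools are classical: Weierstrass's analytic configuration (Weyl, 1913), complete Bernstein functions (Schilling et al., 2012), and the comparison of experiments (Blackwell, 1953). A related use of Riemann surfaces, to find common compositional factors of entire functions, appears in Eremenko and Rubel (1996).

## 2 Concordance Probability

Let $T$ be the survival time and $\tau$ the analysis horizon. The enhanced scale transformation model is

$$
\Pr(T>t\mid X,Z)=\bar F\{m(t)+\eta\},\qquad \eta=\beta_0+\beta^TX+\gamma^TZ,\qquad 0<t\le\tau . \tag{1}
$$

The unknown transformation $m$ is continuous and strictly increasing, with $m(0+)=-\infty$. The intercept is chosen so that $m(\tau)=0$. The function $\bar F$ is the known survival function of an error $\epsilon$. We consider:

1. Proportional hazards: $\bar F(u)=\exp(-e^u)$.
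2. Proportional odds: $\bar F(u)=(1+e^u)^{-1}$.
3. Generalized probit: $\bar F(u)=1-\Phi(u)$.
4. The Pareto family: $\bar F(u)=(1+e^u)^{-\alpha}$, $\alpha>0$.

The Pareto family contains proportional odds at $\alpha=1$ and, after a shift, proportional hazards as its limit when $\alpha\to\infty$.

For independent patients, put $\pi(\tau)=\Pr(T_1<T_2,T_1<\tau)$. The concordance probability of a score $W$ (Uno et al., 2011), with ties counted as one half, is

$$
\kappa[W]=E\left\{I(W_1>W_2)+\tfrac12I(W_1=W_2)\,\middle|\,T_1<T_2,\ T_1<\tau\right\}.
$$

The model precedence probability is $\theta(u,v)=\Pr(\epsilon_1-u<\epsilon_2-v,\ \epsilon_1<u)$. As in Gönen and Heller (2005), the concordance of the enhanced model depends only on the distribution of its risk index:

$$
\kappa=\kappa[\eta]=\frac{E\,\theta(\eta_1\vee\eta_2,\ \eta_1\wedge\eta_2)}{2\pi(\tau)},\qquad \pi(\tau)=E\,\theta(\eta_1,\eta_2). \tag{2}
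$$

The impact of $Z$ relative to a conventional score $f(X)$ is $\kappa-\kappa[f(X)]$. The projection impact of Heller and Devlin takes $f(X)=\beta^TX$.

From now on $Z$ is unobserved. A *stratum* is a Borel set $A$ with $\Pr(X\in A)>0$, and $S_A(t)=\Pr(T>t\mid X\in A)$. The subscript $\bullet$ denotes the whole population.

A *model* is a pair $(m,\nu)$, where $m$ is as above and $\nu$ is any joint distribution of $X$ and a real index $\eta$. It is a *completion* if it reproduces the conventional data:

$$
\Pr(X\in A,\ T>t)=\int I(x\in A)\,\bar F\{m(t)+v\}\,\nu(dx,dv)\quad\text{for all }A\text{ and }0<t\le\tau .
$$

Every properly specified superset of $X$ gives a completion. Conversely, every completion has the form (1), with the single new factor $Z=\eta$.

A completion $(m,\nu)$ *refines* a completion $(m_0,\nu_0)$ if there is a Markov kernel $K$ with

$$
\nu(dx,dv)=\int\nu_0(dx,du)K(u,dv),\qquad
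\bar F\{m_0(t)+u\}=\int\bar F\{m(t)+v\}K(u,dv), \tag{3}
$$

the second identity holding for all $t\le\tau$ and $\nu_0$-almost every $u$. To interpret (3), draw $(X,\eta_0)$ from $\nu_0$, then $\eta$ from $K(\eta_0,\cdot)$, and then $T$ from (1). The models given $(X,\eta_0)$ and given $(X,\eta_0,\eta)$ are then nested, and both are properly specified. A completion is *least* if every completion with the same error distribution refines it.

## 3 Impact of Unmeasured Factors on the Concordance Probability

All theorems are derived in the Supplementary Material.

### 3.1 Existence of a Properly Specified Superset

**Theorem 1.** Let $X$ take finitely many values $j$. Let the survival curves $S_j$ be continuous, strictly decreasing and positive on $[0,\tau]$, with $S_j(0)=1$. The following are equivalent.

(a) A proportional hazards completion exists.

(b) A proportional odds completion exists.

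(c) For each $j$ there is an increasing real-analytic diffeomorphism $\Gamma_j$ of $(0,1)$ with $S_j=\Gamma_j\circ S_\bullet$ on $(0,\tau]$.

Thus any finite collection of Weibull, gamma, log-normal or log-logistic curves is exactly the reduced form of a proportional hazards model, however the curves cross. Existence is a weak requirement, and the substantive question is how strong the missing factors must be.

### 3.2 Proportional Odds

**Theorem 2.** Assume that the proportional odds model (1) holds for some $Z$. The joint distribution of $(X,Z)$ is arbitrary.

(a) There is a unique least proportional odds completion $(m_0,\nu_0)$.

(b) Let $\kappa_0$ be its concordance probability. The concordance probabilities of the proportional odds completions fill the interval $[\kappa_0,1)$, and only the least completion attains $\kappa_0$.

(c) $\kappa_0\ge\sup_f\kappa[f(X)]$. Equality holds if and only if the reduced model has proportional odds, meaning that $\Pr(T>t\mid X)=\bar F\{m^*(t)+f(X)\}$ on $(0,\tau]$ for some $m^*$ and $f$.

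For a fixed conventional score, the identified set of the impact is therefore

$$
\bigl[\,\kappa_0-\kappa[f(X)],\ \ 1-\kappa[f(X)]\,\bigr).
$$

Any departure from proportional odds in the reduced model guarantees a positive impact.

Part (a) also applies beyond concordance. Any decision rule based on $(X,\eta_0)$ can be reproduced by a randomized rule based on $(X,Z)$. The least completion thus simultaneously gives the worst case for the best attainable Brier score, time-dependent AUC and net benefit, at every time up to $\tau$.

The construction can be summarized as follows. In any completion, the odds of death in each stratum are a function of the baseline odds $e^{m(t)}$, and this function extends to a holomorphic map of the upper half-plane into itself. Different completions parametrize overlapping pieces of one complex curve. We join all the pieces, pass to the universal cover, and retain the part on which the half-plane property persists. The Riemann map of that part is the least baseline.

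The bound is often the true value.

**Theorem 3.** The proportional odds model (1) is itself the least completion in each of the following cases.

(a) $Z$ takes finitely many values and the distribution of $\beta^TX$ has no atoms.

(b) For some constant $c$ and strata $A,B$, possibly equal, $\eta\le c$ almost surely on $A$ and $\eta\ge c$ almost surely on $B$.

(c) There are strata $A_k$ such that $c_k=E(e^\eta\mid X\in A_k)\to0$ and the conditional laws of $e^\eta/c_k$ on $A_k$ are uniformly integrable.

In these cases $m$, the joint law of $(X,\eta)$, and $\kappa$ are recovered without observing $Z$. Case (a) covers a panel of binary mutations with arbitrary dependence on $X$. Case (b) holds when $\gamma^TZ$ is bounded and its range is shorter than that of $\beta^TX$. Case (c) is a form of identification at infinity (Chamberlain, 1986). It holds for jointly normal $(X,Z)$ whenever $E(\eta\mid X)$ is not constant, with $A_k=\{-k-1<E(\eta\mid X)\le-k\}$.

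### 3.3 Other Error Distributions

Within the Pareto family, Theorem 2(a) characterizes proportional odds.

**Theorem 4.** For proportional hazards, and for every Pareto model with $\alpha\ne1$, there is a distribution of $(T,X)$ with binary $X$ that has a completion but no least completion.

Under further conditions, the other two standard models do have a least completion.

**Theorem 5.**

(a) A proportional hazards model satisfying condition (c) of Theorem 3 is the least proportional hazards completion.

(b) Assume that the generalized probit model (1) holds. Assume also that there are strata $A,B$ such that, for every rational $q>0$, the ratio $\{1-S_A(t)\}/\{1-S_B(t)\}^q$ has no finite positive limit as $t\downarrow0$. Then there is a least probit completion, and the probit completions are exactly

$$
m=a\,m_0,\qquad \eta=a\eta_0+(a^2-1)^{1/2}N,\qquad a\ge1, \tag{4}
$$

where $N$ is standard normal and independent of $(X,\eta_0)$.

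The condition in (b) concerns the observed curves only. It holds when $\eta$ is bounded and has different essential suprema in two strata, because the logarithms of the two death probabilities are then equivalent while their ratio tends to $0$ or $\infty$. Under this condition, the true model is least unless its index contains a normal component independent of $X$ and of the rest of the index. This parallels Reiersøl's (1950) theorem for errors in variables.

### 3.4 Estimation

Let $Y=\min(T,C)$, and let $\hat G$ be the Kaplan–Meier estimate of the censoring survival function from $n$ independent patients. Define

$$
\hat M_n(x,t)=\frac{\sum_iI(X_i\le x,\ Y_i>t)}{n\hat G(t)},\qquad
M_{m,\nu}(x,t)=\int I(x'\le x)\,\bar F\{m(t)+v\}\,\nu(dx',dv).
$$

Let $\hat\kappa_n$ be the infimum of (2) over all proportional odds models satisfying

$$
\sup_{x,\ 0<t\le\tau}\bigl|M_{m,\nu}(x,t)-\hat M_n(x,t)\bigr|\le n^{-1/2}\log n, \tag{5}
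$$

with $\hat\kappa_n=1/2$ if there are none. This follows the neighborhood approach to one-sided inference of Donoho (1988).

**Theorem 6.** Assume that the proportional odds model (1) holds for some $Z$, that $C$ is independent of $(T,X)$, and that $\Pr(C>\tau)>0$. Then $\hat\kappa_n\le\kappa_0\le\kappa$ with probability tending to one, and $\hat\kappa_n\to\kappa_0$ in probability.

No moment or smoothness condition is placed on $Z$ or on the index distributions in (5). In the cases of Theorem 3, $\hat\kappa_n$ is consistent for the concordance of the true enhanced model. Replacing the right side of (5) by the half-width of a 95% simultaneous band for $\Pr(X\le x,T>t)$ gives a 95% lower confidence limit for $\kappa$.

## 4 Crossing Survival Curves Example

Consider two groups of equal size with

$$
S_1(t)=(1+t)^{-1},\qquad S_2(t)=(1+t^{1/2})^{-1},
$$

and let $\tau\to\infty$. In both groups $\log T$ is symmetric about zero, so every score based on group membership has concordance $1/2$.

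One proportional odds completion, before normalization, has $m(t)=\log t$ and $\eta=0$ in the first group. In the second group, $\eta$ has density $\{2\pi\cosh(\eta/2)\}^{-1}$, a bridge distribution of Wang and Louis (2003). This completion is least, by Theorem 3(b) with $A=B$ the first group.

Two patients whose indices differ by $2x>0$ are ordered correctly with probability $(1+\coth x-x/\sinh^2x)/2$. The density of $x$ is $2/(\pi\cosh x)$ for a mixed pair and $4x/(\pi^2\sinh x)$ for a pair from the second group. Integration gives

$$
\kappa_0=\frac12+\frac{2\mathcal G-1}{2\pi}+\frac{7\zeta(3)-2}{8\pi^2}\approx0.714,
$$

where $\mathcal G$ is Catalan's constant. The conventional factor has no discrimination, yet any set of factors that restores proportional odds must raise the concordance probability by more than $0.21$.

## 5 Discussion

Heller and Devlin treated non-nesting as an obstacle to measuring impact. Under proportional odds, it also supplies a measure of impact. The reduced data determine one risk index that every properly specified enhanced model refines, and its concordance is the best lower bound available without measuring the new factors.

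The results have three limitations. First, they are conditional on the error distribution of the enhanced model, and Theorem 1 shows that categorical conventional factors can do little to check that choice. Second, the unrestricted theorem fails for proportional hazards, the model used in the prostate cancer analysis. For that model we give only the sufficient condition in Theorem 5(a). Third, Theorem 6 provides neither a rate of convergence nor an efficient algorithm. Since $\kappa_0$ is defined by analytic continuation, slow convergence should be expected in general.

It remains open whether the logistic is the only error distribution with a smooth positive density for which a least completion always exists.

---

# Supplementary Material

## S1 Notation and Preliminary Results

Write $\Lambda=e^m$, so that $\Lambda(\tau)=1$. Let $\mu_A$ be the law of $e^\eta$ in stratum $A$. Kernels are written on this exponential scale when convenient. Let $\mathbb H$ be the open upper half-plane, $\mathbb D$ the unit disc, and $\Omega=\mathbb C\setminus(-\infty,0]$. Three standard facts are used throughout.

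**(F1)** Let $\mathcal B$ be the class of holomorphic functions on $\Omega$ that are positive on $(0,\infty)$ and map $\mathbb H$ into $\mathbb H$. These are the nonconstant complete Bernstein functions. We have $\varphi\in\mathcal B$ if and only if

$$
\frac1{1+\varphi(s)}=c+\int_{(0,\infty)}\frac{\mu(dr)}{1+rs},
$$

where $c\ge0$, $\mu\ne0$ is a positive measure, and $c+\mu(0,\infty)\le1$. The pair $(c,\mu)$ is unique (Schilling et al., 2012, Chapters 6 and 7). For such $\varphi$, the derivative is positive on $(0,\infty)$, and $\operatorname{Im}\varphi(s)$ has the sign of $\operatorname{Im}s$.

Let $\mathcal B_0$ be the subclass mapping $(0,\infty)$ onto itself. It corresponds to $\mu$ being a probability measure. Both classes are closed under composition and multiplication by positive constants.

**(F2)** A completion is determined by its transformation. Indeed, $u\mapsto E\{\bar F(u+\eta)\mid X\in A\}$ is real analytic, and $m$ determines it for $u\le0$. This determines the law of $\epsilon-\eta$ in each stratum, and the characteristic function of $\epsilon$ has no zeros.

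**(F3)** Let $U\ne\mathbb C$ be a simply connected domain symmetric about the real axis, and let $a\in U$ be real. By uniqueness, the Riemann map $\Omega\to U$ sending $1$ to $a$ with positive derivative commutes with conjugation. It therefore maps $(0,\infty)$ increasingly onto $U\cap\mathbb R$, and $\mathbb H$ onto $U\cap\mathbb H$.

**Lemma 1.**

(a) If $\Pr(T>t\mid W,\eta)=\bar F\{m(t)+\eta\}$ on $(0,\tau]$, then $\sup_f\kappa[f(W)]\le\kappa[\eta]$. Equality holds if and only if $\eta$ is almost surely a function of $W$.

(b) A completion that refines a different completion has strictly larger concordance. In particular, a least completion is unique.

*Proof.* (a) Put $c_{21}=I\{f(W_2)>f(W_1)\}+\frac12I\{f(W_2)=f(W_1)\}$, and define $c_{12}$ symmetrically. Since $c_{12}+c_{21}=1$,

$$
\pi(\tau)\bigl(\kappa[\eta]-\kappa[f(W)]\bigr)
=E\bigl[I(\eta_1>\eta_2)\,c_{21}\,\{\theta(\eta_1,\eta_2)-\theta(\eta_2,\eta_1)\}\bigr].
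$$

The difference $\theta(u,v)-\theta(v,u)$ is continuous, and positive for $u>v$. This gives the inequality, and equality is clear if $\eta$ is a function of $W$.

Otherwise there are $\delta>0$ and two disjoint compact intervals that each have conditional probability at least $\delta$ of containing $\eta$, for all $W$ in a set of probability $b>0$. Let $d>0$ be the minimum of $|\theta(u,v)-\theta(v,u)|$ across the two intervals. The right side is then at least $b^2\delta^2d/2$ for every $f$.

(b) Apply (a) with $W=\eta_0$ in the construction following (3). Equality forces $K(u,\cdot)$ to be a point mass for almost every $u$. By (3), $m-m_0$ is then constant, hence zero. Now use (F2). ∎

## S2 A Common Factorization

A *curve* is a family $f=(f_A)$ of holomorphic functions on a common plane domain, indexed by the strata, with $f_\bullet$ nonconstant. Put $f^*_A(z)=\overline{f_A(\bar z)}$. The next lemma is the analytic configuration of Weierstrass. We include the proof because the index set may be infinite.

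**Lemma 2.** There is a Hausdorff one-dimensional complex manifold $\mathcal R$, not necessarily connected, carrying holomorphic functions $g_A$ and an antiholomorphic involution $\sigma$ with $g_A\circ\sigma=\overline{g_A}$. Each curve $f$ has a holomorphic map $p_f$ from its domain into $\mathcal R$, and

(i) $f_A=g_A\circ p_f$;

(ii) $p_{f\circ q}=p_f\circ q$ for nonconstant holomorphic $q$;

(iii) $\sigma\{p_f(z)\}=p_{f^*}(\bar z)$.

*Proof.* Call a germ of a curve $e$ at $0$ *primitive* if $e_\bullet(v)=a+v^n$ and the positive exponents occurring in the Taylor series of all the $e_A$ have greatest common divisor one. Identify $e(v)$ with $e(\omega v)$ when $\omega^n=1$. Let $\mathcal R$ be the set of classes $[e]$, and put $g_A[e]=e_A(0)$ and $\sigma[e]=[e^*]$.

Given $f$ and $z$, choose a local coordinate $w$ at $z$ with $f_\bullet=f_\bullet(z)+w^N$. It is unique up to an $N$th root of unity. Let $d$ be the greatest common divisor of the exponents of the $f_A$ in this coordinate. Then $f=e(w^d)$ with $e$ primitive, and $p_f(z)=[e]$ is well defined. Properties (i) and (iii) are immediate.

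For (ii), write $f=e(w^d)$ near $q(z)$. In a suitable coordinate $\tilde w$ at $z$ we have $w\circ q=\tilde w^k$. Then $f\circ q=e(\tilde w^{kd})$, which gives the same class.

For $e$ primitive on a disc centered at $0$, the map $p_e$ is injective. Suppose $p_e(v)=p_e(v')$. Then $v'=\omega v$ with $\omega^n=1$. If $v\ne0$, then $e_\bullet$ is a local coordinate at both points, so $e(\omega u)=e(u)$ for $u$ near $v$, and hence on the disc. Primitivity gives $\omega=1$.

Use these maps as charts. They cover $\mathcal R$, since $p_e(0)=[e]$. If two charts take the value $[e'']$, then by (ii) they are locally $p_{e''}\circ q$ and $p_{e''}\circ q'$, with $q,q'$ holomorphic and injective. Thus overlaps are open and transition maps are holomorphic. In these charts $g_A$ and $p_f$ are holomorphic and $\sigma$ is antiholomorphic.

It remains to check the Hausdorff property. The function $g_\bullet$ separates points with different $a$. Let $e_\bullet=a+v^n$ and $e'_\bullet=a+v^{n'}$, and restrict the charts to $|v|^n<\rho$ and $|v'|^{n'}<\rho$ for small $\rho$. Suppose they meet, with $p_e(v)=p_{e'}(v')$.

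If $v=0$, then $v'=0$ and $[e]=[e']$. Otherwise write $v=u^{n'}$ and $v'=\omega u^n$, where $\omega^{n'}=1$. The curves $e(z^{n'})$ and $e'(\omega z^n)$ have the same $\bullet$ component, which is a local coordinate at $u$, and they define the same class there. They therefore agree near $u$, and so on $|z|^{nn'}<\rho$. Applying (ii) at $z=0$ gives $[e]=[e']$. ∎

Now fix a proportional odds completion. By (F1), its odds satisfy

$$
1/S_A(t)-1=\varphi^1_A\{\Lambda(t)\},\qquad \varphi^1_A\in\mathcal B_0 .
$$

The functions $\Theta_A=\varphi^1_A\circ(\varphi^1_\bullet)^{-1}$ are real analytic on $(0,\infty)$. Let $\mathcal C$ be the set of curves $\varphi$ with all components in $\mathcal B$ and

$$
\varphi_A=\Theta_A\circ\varphi_\bullet\quad\text{on }(0,\infty),\ \text{for every }A. \tag{S.1}
$$

By analyticity, it suffices to check (S.1) on an interval. In particular, the odds curve of every proportional odds completion belongs to $\mathcal C$.

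**Lemma 3.** There is $\varphi^0\in\mathcal C$, with all components in $\mathcal B_0$, such that every $\varphi\in\mathcal C$ equals $\varphi^0\circ\psi$ for some $\psi\in\mathcal B$.

*Proof.*

*Step 1: joining the curves.* For $\varphi\in\mathcal C$, put $q_\varphi=(\varphi^1_\bullet)^{-1}\circ\varphi_\bullet$ on $(0,\infty)$. It extends holomorphically near each positive point, and $\varphi=\varphi^1\circ q_\varphi$ there. By Lemma 2(ii),

$$
p_\varphi=p_{\varphi^1}\circ q_\varphi\quad\text{on }(0,\infty). \tag{S.2}
$$

Hence $R=\bigcup_{\varphi\in\mathcal C}p_\varphi(\Omega)$ is a connected open subset of $\mathcal R$. It is invariant under $\sigma$, because $\varphi^*=\varphi$.

Each point of $R$ is of the form $p_\varphi(s)$, so (F1) gives three properties. The $g_A$ map $R$ into $\Omega$. At each point of $R$, the numbers $\operatorname{Im}g_A$ all have the same sign. Where $g_\bullet$ is real, its differential is nonzero, since there $s>0$ and $\varphi_\bullet'(s)>0$.

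*Step 2: uniformization.* The function $g_\bullet$ is nonconstant and $\Omega$ is conformally a disc. By the uniformization theorem, the universal cover of $R$ is therefore a disc. Choose $\Pi:\mathbb D\to R$ with $\Pi(0)=p_{\varphi^1}(1)$.

The involution $\sigma$ lifts to an antiholomorphic involution fixing $0$. After a rotation, the lift is complex conjugation. Thus $G_A=g_A\circ\Pi$ is real, and hence positive, on $\ell=(-1,1)$. By Step 1, $G_\bullet'\ne0$ on $\ell$. Replacing $w$ by $-w$ if necessary, we take $G_\bullet'>0$ there.

Lift $p_{\varphi^1}$ to $h^1:\Omega\to\mathbb D$ with $h^1(1)=0$. By uniqueness of lifts, $h^1$ commutes with conjugation. Now $G_\bullet$ is injective on $\ell$, and $G_\bullet\circ h^1=\varphi^1_\bullet$ maps $(0,\infty)$ onto itself. So $h^1$ maps $(0,\infty)$ increasingly onto $\ell$. Consequently every $G_A$ maps $\ell$ onto $(0,\infty)$.

By (S.2), each $p_\varphi$ has a lift $h$ that equals $h^1\circ q_\varphi$ on $(0,\infty)$. It satisfies $\varphi_A=G_A\circ h$, and $h'>0$ on $(0,\infty)$. Since $\varphi_\bullet$ is nonreal on $\mathbb H$, the connected set $h(\mathbb H)$ avoids $\ell$. It therefore lies in the upper half-disc.

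*Step 3: restoring the half-plane property.* On the cover, $G_\bullet$ may be real at points outside $\ell$. Define

$$
O=\ell\cup\{w\in\mathbb D:\ \operatorname{Im}w\cdot\operatorname{Im}G_\bullet(w)>0\}.
$$

This set is open, because $G_\bullet'>0$ on $\ell$. Let $U$ be its component containing $\ell$. Then $U$ is symmetric, and by Step 2 it contains $h(\Omega)$ for every $\varphi\in\mathcal C$.

We claim that $U$ is simply connected. Let $V$ be the interior of a Jordan curve in $U$. The harmonic function $\operatorname{Im}G_\bullet$ is nonnegative on the boundary of $V\cap\mathbb H$, so it is positive inside by the strong minimum principle. Similarly, it is negative on the part of $V$ below the real axis. Thus $V\subset O$, and hence $V\subset U$.

Let $\chi:\Omega\to U$ be the map in (F3), and set

$$
\varphi^0_A=G_A\circ\chi,\qquad \psi=\chi^{-1}\circ h .
$$

On $U\cap\mathbb H$ we have $\operatorname{Im}G_\bullet>0$, and so $\operatorname{Im}G_A>0$ for every $A$ by Step 1. Together with Step 2, this gives $\varphi^0_A\in\mathcal B_0$, $\psi\in\mathcal B$ and $\varphi=\varphi^0\circ\psi$. For $\varphi=\varphi^1$, the function $\psi$ maps $(0,\infty)$ onto itself, so $\varphi^0$ satisfies (S.1). ∎

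## S3 Derivation of Theorems 1, 2 and 3

***Theorem 1.***

(b) implies (a). Multiply $e^\eta$ by an independent unit exponential variable $V$, and use $E(e^{-rsV})=(1+rs)^{-1}$.

(a) implies (c). We have $S_j=L_j\circ\Lambda$, where the Laplace transform $L_j$ is an analytic diffeomorphism of $(0,\infty)$ onto $(0,1)$. Take $\Gamma_j=L_j\circ L_\bullet^{-1}$.

(c) implies (b). On the odds scale, (c) says that $1/S_j-1=\Theta_j(1/S_\bullet-1)$ for increasing analytic diffeomorphisms $\Theta_j$ of $(0,\infty)$. There are finitely many of them. Hence, for some positive continuous function $\rho$, they are all holomorphic with $\operatorname{Re}\Theta_j'>0$ on

$$
U=\{x+iy:\ x>0,\ |y|<\rho(x)\}.
$$

Integrating along vertical segments shows that $\Theta_j(U\cap\mathbb H)\subset\mathbb H$. Take $\chi:\Omega\to U$ from (F3), with $\chi(1)=1/S_\bullet(\tau)-1$. Then $\Theta_j\circ\chi\in\mathcal B_0$. The measures supplied by (F1), together with $\Lambda=\chi^{-1}(1/S_\bullet-1)$, form a completion. ∎

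***Theorem 2.***

(a) Take $\varphi^0$ from Lemma 3, and rescale its argument so that $\varphi^0_\bullet(1)=1/S_\bullet(\tau)-1$. Put $\Lambda_0=(\varphi^0_\bullet)^{-1}(1/S_\bullet-1)$. Let $\mu^0_A$ be the probability measure that (F1) associates with $\varphi^0_A$. By (S.1),

$$
S_A(t)=\int\{1+r\Lambda_0(t)\}^{-1}\mu^0_A(dr).
$$

By analyticity and the uniqueness in (F1), the measure $\Pr(X\in A)\mu^0_A$ is countably additive in $A$. Hence $(x,r)\mapsto\Pr(X\le x)\,\mu^0_{\{X\le x\}}(0,r]$ is a joint distribution function. It defines a law of $(X,e^{\eta_0})$ whose conditional laws on the strata are the $\mu^0_A$. With $m_0=\log\Lambda_0$, this is a completion.

Let any other completion have odds curve $\varphi$. By Lemma 3, $\varphi=\varphi^0\circ\psi$. Here $\psi\in\mathcal B_0$, $\psi(1)=1$ and $\Lambda_0=\psi\circ\Lambda$. Since $r\psi\in\mathcal B_0$ for every $r>0$, there are probability measures $K(r,\cdot)$ with

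$$
\frac1{1+r\psi(s)}=\int\frac{K(r,d\rho)}{1+\rho s},\qquad s\in\Omega. \tag{S.3}
$$

They are weakly continuous in $r$, so they form a kernel. Integrating (S.3) against $\mu^0_A$ and using uniqueness gives $\mu_A=\mu^0_AK$. This and (S.3) are the two identities in (3). Uniqueness of the least completion follows from Lemma 1(b).

(b) By Lemma 1(b), every other completion has $\kappa>\kappa_0$. By (2),

$$
0<1-\kappa=\frac{E\,\theta(\eta_1\wedge\eta_2,\ \eta_1\vee\eta_2)}{2\pi(\tau)}
\le\frac{\Pr(\epsilon_2-\epsilon_1>|\eta_1-\eta_2|)}{2\pi(\tau)}. \tag{S.4}
$$

For $0<a\le1$, the function $\psi(s)=s^a$ lies in $\mathcal B_0$ and defines a completion through (S.3). Its index $\eta^{(a)}$ satisfies $\epsilon-\eta^{(a)}\overset{d}{=}(\epsilon-\eta_0)/a$. Characteristic functions show that its law is weakly continuous in $a$. By (2), so is its concordance.

As $a\to0$, $a\eta^{(a)}$ converges in law to the continuous variable $\eta_0-\epsilon$. Hence $|\eta_1^{(a)}-\eta_2^{(a)}|\to\infty$ in probability, and $\kappa\to1$ by (S.4). Every value in $[\kappa_0,1)$ is therefore attained.

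(c) Apply Lemma 1(a) to the least completion with $W=X$. This gives the inequality. In case of equality $\eta_0=f(X)$, so the reduced model has proportional odds. Conversely, a reduced model with proportional odds is itself a completion, so $\kappa_0\le\kappa[f(X)]$. ∎

***Theorem 3.*** For (a) and (b), let $\psi$ and $K$ in (S.3) correspond to the true model. It suffices to show that $\psi$ is linear.

(a) Let $b_1,\dots,b_k$ be the distinct values of $\beta_0+\gamma^TZ$. For almost every value $(x,r)$ of $(X,e^{\eta_0})$, the measure $K(r,\cdot)$ is carried by the points $\exp(\beta^Tx+b_j)$. By (S.3), $\psi$ is rational, and its degree $d$ is the number of atoms of $K(r,\cdot)$. Each atom $\rho$ satisfies $\psi(-1/\rho)=-1/r$.

If $d\ge2$, then for almost every $x$ there are $i\ne j$ with

$$
\psi\bigl(-e^{-\beta^Tx-b_i}\bigr)=\psi\bigl(-e^{-\beta^Tx-b_j}\bigr).
$$

Since $\beta^TX$ has no atoms, one pair $(i,j)$ serves for infinitely many values of $\beta^Tx$. Then $\psi(s)=\psi(e^{b_i-b_j}s)$ identically, which contradicts strict monotonicity on $(0,\infty)$. So $d=1$. A rational function of degree one that fixes $0$ and $\infty$ is linear.

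(b) Put $t_0=e^{-c}$. There are $r,r'$ such that $K(r,\cdot)$ is carried by $(0,e^c]$ and $K(r',\cdot)$ by $[e^c,\infty)$. For $r$, the right side of (S.3) extends holomorphically across $(-t_0,0]$ and is positive there. For $r'$, it extends across $(-\infty,-t_0)$ and is negative there.

Thus $\psi$ extends with real values across the real axis, except possibly at $-t_0$, and $1+r\psi>0$ on $(-t_0,0]$. Like every member of $\mathcal B_0$, it has a representation $\psi(s)=bs+\int s(s+t)^{-1}\lambda(dt)$ with $b\ge0$ and $\lambda\ge0$. By Stieltjes inversion, $\lambda$ is carried by $\{t_0\}$. If $\lambda\ne0$, then $\psi(s)\to-\infty$ as $s\downarrow-t_0$, contradicting $1+r\psi>0$. So $\psi$ is linear.

(c) This argument also proves Theorem 5(a). Write $S_A=L_A\circ\Lambda$ for the true model and $S_A=\tilde L_A\circ\tilde\Lambda$ for any other completion. Put $\psi=L_\bullet^{-1}\circ\tilde L_\bullet$, an increasing analytic bijection of $(0,\infty)$. Then $\Lambda=\psi\circ\tilde\Lambda$, and $\tilde L_A=L_A\circ\psi$ on $(0,\infty)$ by analyticity.

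Uniform integrability gives $\{1-L_{A_k}(y)\}/c_k\to y$ for every $y>0$. Hence

$$
\psi(s)=\lim_k\{1-\tilde L_{A_k}(s)\}/c_k .
$$

The functions on the right are complete Bernstein functions under proportional odds, and Bernstein functions under proportional hazards. Both classes are closed under pointwise limits (Schilling et al., 2012, Chapters 3 and 7).

Under proportional odds, define $K$ by (S.3). Under proportional hazards, let $K(r,\cdot)$ be the law with Laplace transform $e^{-r\psi}$, as in the Lévy frailty constructions of Aalen and Hjort (2002). It is a probability on $(0,\infty)$ because $\psi(0+)=0$ and $\psi(\infty)=\infty$. In either case $\tilde\mu_A=\mu_AK$, so the other completion refines the true model. ∎

## S4 Derivation of Theorems 4 and 5

***Theorem 4.*** In each case we give a first completion, with $s=\Lambda(t)=t/\tau$, whose index is constant in one group. If it refines another completion, then $K(u,\cdot)$ is a point mass for some $u$ satisfying (3). The two transformations then coincide, and so do the completions. The first completion is therefore the only candidate for a least one.

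We obtain a second completion by a change of time scale, absorbing a constant into its index to normalize it at $\tau$. It suffices to show that the second does not refine the first.

*Proportional hazards.* With $u=e^{-s}$, take the survival curves $u^2$ and $(u+u^2)/2$. For small $\delta>0$, put

$$
h(v)=v(1+v-\delta v^2+v^3+v^4)/(4-\delta).
$$

This is an increasing bijection of $[0,1]$. All nine coefficients of $(1+v+v^3+v^4)^2$ are positive, so $h^2$ and $(h+h^2)/2$ are probability generating functions. Substituting $u=h(e^{-\tilde s})$ gives a second completion. Refinement would make $h(e^{-\tilde s})$ the Laplace transform of a positive measure. It is not, because $h$ has a negative coefficient.

For the Pareto cases, let $\mathcal S_\alpha$ be the class of probability mixtures of $(1+rs)^{-\alpha}$ over $r>0$. Its members are holomorphic on $\Omega$. If $(D_j)$ is Dirichlet with parameters $a_j$ summing to $\alpha$, and $r_j\ge0$, then (Carlson, 1977)

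$$
E\Bigl(1+s\sum_jr_jD_j\Bigr)^{-\alpha}=\prod_j(1+r_js)^{-a_j}. \tag{S.5}
$$

The second completion replaces $s$ by $\psi(s)$. By (3) and analyticity, refinement requires $(1+r\psi)^{-\alpha}\in\mathcal S_\alpha$ for almost every $r$ under the mixing laws of the first.

*Pareto, $\alpha<1$.* Take the curves $(1+s)^{-\alpha}$ and $(1+s)^{-\alpha/2}$. By (S.5), the second has a beta mixing law on $(0,1)$. Put

$$
\psi(s)=(1+s)^{1/2}(1+2s)^{1/2}-1 .
$$

By (S.5), both curves remain in $\mathcal S_\alpha$ after the substitution. Refinement would give, for some $r<1/3$,

$$
\{1+r\psi(s)\}^{-\alpha}=\int(1+\rho s)^{-\alpha}K(d\rho),\qquad s\in\Omega .
$$

Let $s\to-2$ from $\mathbb H$. Then $1+r\psi(s)\to1-r(1+\sqrt3)>0$, so the imaginary part of the left side tends to zero. On the right, $-\operatorname{Im}(1+\rho s)^{-\alpha}$ is nonnegative, and it has a positive limit when $\rho>1/2$. By Fatou's lemma, $K$ is carried by $(0,1/2]$. The right side is then holomorphic in $|s|<2$, whereas the left side has a branch point at $-1/2$. This is a contradiction.

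*Pareto, $\alpha>1$.* By (S.5), $\mathcal S_1\subset\mathcal S_\alpha$. Take the curves $(1+s)^{-\alpha}$ and $(1+s^{1/2})^{-1}$. The mixing variable of the second is the exponential of the bridge variable in Section 4 times an independent beta variable. It therefore has a positive density on $(0,\infty)$.

Choose $W\in\mathcal S_\alpha$ with a smooth mixing density of compact support in $(0,\infty)$. Repeated integration by parts in the mixing variable shows that $W$ extends continuously from $\mathbb H$ to the real axis. Also $W(s)=1+O(|s|)$ at zero and $W(s)=O(|s|^{-\alpha})$ at infinity.

Since $\alpha>1$, $\operatorname{Im}(1+s)^{-\alpha}$ is positive somewhere in $\mathbb H$. The same holds for $W$ if its mixing density is concentrated near one. By the maximum principle, $\operatorname{Im}W(x+i0)>0$ for some $x<0$. Rescale $W$ so that $x=-1/2$. For small $\delta>0$, define

$$
N(s)=1-\delta+\delta(1+s)^\alpha W(s),\qquad \psi(s)=(1+s)N(s)^{-1/\alpha}-1 .
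$$

On $(0,\infty)$ we have $(1+\psi)^{-\alpha}=(1-\delta)(1+s)^{-\alpha}+\delta W\in\mathcal S_\alpha$. In particular, $\psi$ is an increasing bijection of $(0,\infty)$.

Uniformly on $\Omega$, $N-1=O\{\delta\min(1,|s|)\}$, and so $\psi(s)/s=1+O(\delta)$. The harmonic function $\arg\{\psi(s)/s\}$ vanishes on $(0,\infty)$. By the maximum principle, it is $O(\delta)\arg s$ on $\mathbb H$. Hence

$$
\vartheta(s)=\arg s+\arg\{\psi(s)/s\}
$$

is a continuous argument of $\psi$ on $\mathbb H$ with values in $(0,2\pi)$. It follows that $\psi^{1/2}\in\mathcal B_0$ and $(1+\psi^{1/2})^{-1}\in\mathcal S_1$. Thus $\psi$ gives a second completion.

At $-1/2+i0$ we have $\operatorname{Im}N>0$, so $\operatorname{Im}\psi<0$ and $\vartheta>\pi$ nearby. Therefore $\vartheta=\pi$ somewhere in $\mathbb H$, and the open set $\psi(\mathbb H)$ contains an interval of negative numbers.

Take $-1/r$ in that interval. A holomorphic extension $\Psi$ of $(1+r\psi)^{-\alpha}$ to $\Omega$ would satisfy $\Psi'/\Psi=-\alpha r\psi'/(1+r\psi)$. The right side has a negative residue at a zero of $1+r\psi$, which is impossible for the logarithmic derivative of a holomorphic function. Refinement thus fails on a set of $r$ of positive probability. ∎

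***Theorem 5.*** Part (a) was proved with Theorem 3(c). For (b), we use two classical facts about nonconstant entire functions $G$ and $h$.

- By the Phragmén–Lindelöf theorem, $G$ has order at least $1/2$ if it is bounded on a ray, and at least $1$ if it is bounded on a line.
- If $G\circ h$ has finite order, then $h$ is a polynomial or $G$ has order zero (Pólya, 1926).

For the true model, put $f_A(z)=E\{\Phi(z+\eta)\mid X\in A\}$. Define $\tilde f_A$ likewise for another completion. These functions are entire of order at most two, since $|f_A'(z)|\le e^{|z|^2/2}$. With $q=\tilde f_\bullet^{-1}\circ f_\bullet$, we have $\tilde m=q\circ m$, and $f=\tilde f\circ q$ on $\mathbb R$ by analyticity.

By Lemma 2, $p_f$ and $p_{\tilde f}$ map $\mathbb C$ into the same component of $\mathcal R$. Its universal cover is not the sphere, because $g_\bullet$ is nonconstant. It is not the disc, by Liouville's theorem applied to a lift of $p_f$. So the cover is $\mathbb C$.

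Normalize the lift of $\sigma$ to be conjugation, as in Lemma 3. We obtain entire functions $G_A,h,\tilde h$, real on $\mathbb R$, with

$$
f_A=G_A\circ h,\qquad \tilde f_A=G_A\circ\tilde h,\qquad h=\tilde h\circ q\ \text{ on }\mathbb R .
$$

Since $f_\bullet'$ and $\tilde f_\bullet'$ are positive on $\mathbb R$, we may take $h$ and $\tilde h$ increasing there.

Suppose $w=h(-\infty)$ is finite. Then each $G_A$ has a zero of some finite order $k_A\ge1$ at $w$. The ratio $f_A/f_B^{k_A/k_B}$ then has a finite positive limit at $-\infty$, contrary to the assumption.

So $h(-\infty)=-\infty$, and $G_\bullet$ is bounded on a ray. By Pólya's theorem, $h$ and $\tilde h$ are polynomials. Their degrees are odd, because they are monotone. Thus $G_\bullet$ is bounded on all of $\mathbb R$ and has order at least one. The order of $G_\bullet\circ h$ is $\deg h$ times that of $G_\bullet$, and it is at most two. Hence $h$ is affine, and so is $\tilde h$. It follows that $\tilde m=am$ for some $a>0$.

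Let $\mathcal A$ be the set of $a$ for which $am$ is the transformation of a completion, with index $\eta^{(a)}$. Then

$$
(X,\ \epsilon-\eta^{(a)})\overset{d}{=}\bigl(X,\ a(\epsilon-\eta)\bigr).
$$

The density of $\epsilon-\eta^{(a)}$ is bounded by $(2\pi)^{-1/2}$, so $a_0=\inf\mathcal A>0$. As $a\to a_0$ in $\mathcal A$, the laws of $(X,\eta^{(a)})$ are tight. A weak limit shows that $a_0\in\mathcal A$.

Put $m_0=a_0m$. For each $a\ge1$, (4) is a completion that refines this one, with normal kernel $K(u,\cdot)=N(au,a^2-1)$. By (F2) there are no others. ∎

## S5 Derivation of Theorem 6

Probabilities involving $\hat\kappa_n$ may be read as inner or outer probabilities. Let $M(x,t)=\Pr(X\le x,T>t)$. The standard limit theorems for empirical distribution functions and the Kaplan–Meier estimate give $\sup|\hat M_n-M|=O_p(n^{-1/2})$. With probability tending to one, the least completion therefore satisfies (5), and $\hat\kappa_n\le\kappa_0$.

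It remains to prove a deterministic statement:

$$
\sup|M_{m_k,\nu_k}-M|\to0\quad\Longrightarrow\quad\liminf_k\kappa_k\ge\kappa_0, \tag{S.6}
$$

where $\kappa_k$ is the concordance of the proportional odds model $(m_k,\nu_k)$. The indices $\eta_k$ need not be tight, so the limit need not be a completion. We pass to subsequences freely.

*Step 1: the limiting individual risks.* Let $\mathcal T=[0,\tau]\cup\{\infty\}$, where the isolated point $\infty$ represents survival past $\tau$. Model $k$ assigns each patient a random law $P_k$ on $\mathcal T$, given by $P_k[0,t]=1-\bar F\{m_k(t)+\eta_k\}$.

The laws on $\mathcal T$ form a compact space, and the covariate distributions converge. By Skorokhod's representation, we may assume that $(X_k,P_k)\to(X,P)$ almost surely. The measure $E\{I(X\in A)P\}$ is the observed law of $T$ on the event $X\in A$.

That law has no atoms in $[0,\tau]$. So $P\{t\}=0$ almost surely for each fixed $t\in[0,\tau]$, and independent copies $P,P'$ almost surely share no atom there. Put $\theta(P,P')=(P\otimes P')\{t<t'\}$. By bounded convergence,

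$$
\kappa_k\to\kappa_\infty=\frac{E\max\{\theta(P,P'),\theta(P',P)\}}{2\pi(\tau)} .
$$

*Step 2: the structure of the limit.* Let $\mathcal D$ be a countable dense subset of $(0,\tau)$. We may assume that $m_k(t)-m_k(t')$ converges in $[-\infty,\infty]$ for all $t,t'\in\mathcal D$. Having a finite limit is an equivalence relation, and its classes are intervals of $\mathcal D$. For each class with more than one point, call the interior of its convex hull a *block*. The blocks are disjoint open intervals.

For a block $J=(a,b)$, fix $t_J\in J\cap\mathcal D$, and put

$$
\Lambda_J(t)=\lim_k\exp\{m_k(t)-m_k(t_J)\},\qquad t\in J\cap\mathcal D .
$$

Let $E_J$ be the event $0<P[0,t_J]<1$. On it, let $\rho_J$ be the odds of $P[0,t_J]$. Almost surely $P_k[0,t]\to P[0,t]$ for all $t\in\mathcal D$, which has three consequences.

- On $E_J$, we have $1-P[0,t]=\{1+\rho_J\Lambda_J(t)\}^{-1}$ for $t\in J\cap\mathcal D$. Moreover $P[0,t]$ is zero at points of $\mathcal D$ below $a$, and one at points above $b$. There are no atoms at $a$ or $b$, so $P$ is a law $P_{J,\rho_J}$ determined by $\rho_J$. It is carried by $J$ if $b<\tau$, and by $J\cup\{\infty\}$ if $b=\tau$.
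- Off $E_J$, we have $P(J)=0$. The events $E_J$ are disjoint.
- Off all the $E_J$, $P$ is a point mass. Indeed, if $0<P[0,t]<1$ at some $t\in\mathcal D$, the same holds at nearby points because $P\{t\}=0$. Then $t$ lies in a block $J$, and $E_J$ occurs.

*Step 3: factorization on a block.* For $t\in J\cap\mathcal D$,

$$
S_A(t)=\Pr\{P[0,t_J]=0\mid X\in A\}+E\left\{\frac{I(E_J)}{1+\rho_J\Lambda_J(t)}\,\middle|\,X\in A\right\}.
$$

Since $S_A$ is strictly decreasing, $E_J$ has positive probability in every stratum. By (F1), $1/S_A-1=\varphi^J_A\circ\Lambda_J$ with $\varphi^J_A\in\mathcal B$. The case $A=\bullet$ shows that $\Lambda_J$ extends to a continuous, strictly increasing function on $J$.

Thus (S.1) holds for $\varphi^J$ on an interval, and $\varphi^J\in\mathcal C$. Lemma 3 gives $\varphi^J=\varphi^0\circ\psi_J$ with $\psi_J\in\mathcal B$, and $\Lambda_0=\psi_J\circ\Lambda_J$ on $J$. By (F1),

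$$
\frac1{1+r\psi_J(s)}=c_J(r)+\int\frac{K_J(r,d\rho)}{1+\rho s},\qquad c_J(r)\ge0 . \tag{S.7}
$$

By uniqueness in (F1), $\mu^0_\bullet K_J$ is the law of $\rho_J$ restricted to $E_J$.

*Step 4: comparison.* Let $Q_r$ be the law on $\mathcal T$ of a patient with $e^{\eta_0}=r$ in the least completion. Consider the remainder

$$
Q_r-\sum_J\int P_{J,\rho}\,K_J(r,d\rho).
$$

By (S.7), it vanishes on each block. It equals $Q_r$ on the rest of $[0,\tau]$. At $\infty$, only a block ending at $\tau$ contributes to the sum, and the remainder there is then $c_J(r)\ge0$. So the remainder is a nonnegative measure.

Define a probability $\mathcal K(r,\cdot)$ on laws as follows. It gives the laws $P_{J,\rho}$ the weights $K_J(r,d\rho)$, and it weights the point masses according to the remainder. Its mean is $Q_r$.

By Step 3, $\mu^0_\bullet\mathcal K$ agrees with the distribution of $P$ on the laws that are not point masses. The two have the same mean measure, so they also agree on the point masses.

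Finally, $\theta$ is bilinear. By Jensen's inequality,

$$
\max\{\theta(Q_r,Q_{r'}),\theta(Q_{r'},Q_r)\}
\le\iint\max\{\theta(P,P'),\theta(P',P)\}\,\mathcal K(r,dP)\,\mathcal K(r',dP').
$$

Integrating against $\mu^0_\bullet\otimes\mu^0_\bullet$ and using (2) gives $\kappa_0\le\kappa_\infty$. This proves (S.6). ∎
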